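# On the exact convergence rate of the frozen Carlin & Chib sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate of the frozen Carlin & Chib-type (FCC) sampler for mixture models. For every target without atoms and every choice of pseudo-priors, the rate, in $L^2$ as well as in total variation, equals the maximal probability that the sampler does not move. The number of models may be infinite, with only a random subset of the pseudo-priors sampled at each iteration. Formulas of this kind were known for identically distributed proposals, where they follow from a one-step minorisation. The FCC kernel admits no such minorisation, and we use instead the second moment of importance sampling as a Lyapunov functional. The same idea gives the spectral gap within a factor two for dependent auxiliary variables satisfying a variance condition. We also characterise the functions having finite asymptotic variance and bound, for all objective functions, the loss incurred by freezing.

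## 1 Introduction

The *pseudo-prior method* of Carlin and Chib [5] samples the joint law $\pi$ of a model index $M$ and a parameter $Z$. At each iteration it draws an auxiliary parameter for every model other than the current one, selects a model according to importance weights, and refreshes the selected parameter. Douc, Maire and Olsson [7] observed that the last operation can be dropped, which gives the *FCC sampler*. They proved that, for functions of $M$, this cannot decrease the asymptotic variance relative to the *Metropolised* (MCC) sampler. In their simulations the loss was small. They also suggested, following [13], sampling only some of the pseudo-priors, so as to handle infinitely many models.

An ordering does not tell how fast either algorithm is, how the speed depends on the pseudo-priors, or how much is lost by freezing. We answer these questions. Let $W_m$ be the importance weight of the auxiliary variable of model $m$, and $\bar w_m$ its essential supremum. Our main result (Theorem 2) is that the convergence rate of the FCC sampler is exactly
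$$
r^*=\sup_m\ \mathbb E\left[\frac{\bar w_m}{\bar w_m+\sum_{j\ne m}W_j}\right], \tag{1}
$$
which is the maximal holding probability of the chain. No chain with a diffuse target converges faster than it leaves its stickiest states, but most chains are much slower. The Gibbs sampler, for instance, never stays put and can still be arbitrarily slow. The theorem says that for the FCC sampler no set of states, and no group of models, is a worse trap than a single point.

Exact rates are known for samplers that use one fixed proposal distribution. These are the independence sampler [11, 2, 15], its multiple-try version [16] and, most recently, iterated sampling importance resampling (i-SIR). The last case is due to Bertholom, Douc and Roueff [4], whose work is the closest to ours. They prove that the rate is the maximal holding probability $r^*$ whenever the off-diagonal part of the kernel dominates $(1-r^*)$ times a fixed probability measure. The FCC sampler makes no move within the current model, so it satisfies no one-step minorisation at all (Remark 1). For non-identical proposals, and for trans-dimensional samplers, sufficient conditions for uniform or geometric ergodicity are given in [12] and [14], respectively. We know of no earlier general formula for the rate with non-identical proposals.

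Our proof measures a function by the second moment of its importance-weighted values, rather than by its variance under $\pi$. This approach also applies when the auxiliary variables are dependent. If the dependence does not inflate the importance sampling variance, the rate lies between $r^*$ and $\sqrt{r^*}$, and the square root cannot be improved in general (Theorem 6). This covers drawing a fixed number of models without replacement.

Finally, Theorem 8 shows that a centred $f\in L^2(\pi)$ has finite asymptotic variance under the FCC sampler exactly when its importance-weighted values have finite second moment. This is the analogue of a result of Deligiannidis and Lee [6] for the independence sampler. The same theorem supports the empirical finding of [7]. When the MCC sampler proposes from the pseudo-priors, freezing multiplies any asymptotic variance by at most $20/\alpha$, where $\alpha$ is the frequency of model switches.

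Section 2 contains notation and Section 3 the algorithms. The results are stated and proved in Section 4. In Section 5 they are applied to the two examples of [7] and to infinitely many models.

## 2 Preliminaries

### 2.1 Notation

For a probability measure $\pi$ we write $\pi(f)=\int f\,d\pi$. We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L^2(\pi)$, and by $L^2_0$ the subspace of centred functions. For a $\pi$-invariant Markov kernel $T$, let $\|T\|_0$ be its operator norm on $L_0^2$, and let
$$
\varrho(T)=\limsup_{t\to\infty}\Big(\operatorname*{ess\,sup}_y\ \sup_A|T^t(y,A)-\pi(A)|\Big)^{1/t}
$$
be its uniform convergence rate. Taking $A=\{y\}$ shows that
$$
\varrho(T)\ge \operatorname*{ess\,sup}_y T(y,\{y\})\quad\text{if $\pi$ has no atoms.} \tag{2}
$$
For $f\in L^2_0$ and a stationary chain $(Y_t)$ with kernel $T$, the asymptotic variance is
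$$
v(f,T)=\limsup_{t\to\infty}\frac1t\operatorname{Var}\Big(\sum_{l=0}^{t-1}f(Y_l)\Big)\in[0,\infty].
$$
A $\pi$-reversible kernel is *positive* if $\langle f,Tf\rangle\ge0$ for all $f\in L^2(\pi)$. In that case the spectral measure $e_f$ of $f$ is carried by $[0,1]$, the *spectral gap* is $1-\|T\|_0$, and
$$
v(f,T)=\int\frac{1+\lambda}{1-\lambda}\,e_f(d\lambda). \tag{3}
$$
We use the convention $0/0=0$.

### 2.2 Mixture models and pseudo-priors

Let $\mathsf I$ be a finite or countable set with $n\ge2$ elements, and let $\mathsf Z$ be a standard Borel space with a $\sigma$-finite measure $\nu$. Models of different dimensions are covered by taking $\mathsf Z$ to be a disjoint union. The target $\pi$ has density $\pi(m,z)$ with respect to the product of the counting measure and $\nu$. The state space is $\mathsf Y=\{(m,z):\pi(m,z)>0\}$. We write $y=(m,z)$ and $y'=(m',z')$ for its points, and $1_m$ for the indicator of model $m$. We assume that $p_m=\pi(1_m)>0$ for all $m$, and put
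$$
\delta=1-\max_m p_m>0.
$$

Each model has a *pseudo-prior* density $\rho_m$, positive wherever $\pi(m,\cdot)$ is. It also has an *inclusion probability* $q_m\in(0,1]$, and we assume $\sum_m q_m<\infty$. The setting of [7] is $n<\infty$ and $q_m\equiv1$.

The auxiliary variable $U_m$ is drawn from $\rho_m$ with probability $q_m$, and otherwise takes a dummy value $\partial$. Almost surely only finitely many $U_m$ differ from $\partial$. Except in Section 4.2, the components of $U=(U_m)_{m\in\mathsf I}$ are independent. Define the weight function
$$
w(m,z)=\frac{\pi(m,z)}{q_m\rho_m(z)},\qquad w(m,\partial)=0,
$$
and the random variables
$$
W_m=w(m,U_m),\qquad S=\sum_mW_m,\qquad S_{-m}=S-W_m,\qquad \theta_m=W_m/S .
$$
Then $\mathbb EW_m=p_m$ and $\mathbb ES=1$. Let $\bar w_m\in(0,\infty]$ be the essential supremum of $W_m$, and let $\bar w=\sup_m\bar w_m$.

Given a function $f$ on $\mathsf Y$, we write
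$$
g_m=W_mf(m,U_m),\qquad G=G_f=\sum_m g_m,
$$
with $g_m=0$ when $W_m=0$. Thus $G$ is the importance sampling estimator of $\pi(f)$, and
$$
\sum_m\mathbb Eg_m=\pi(f),\qquad \sum_m\mathbb Eg_m^2=\pi(wf^2). \tag{4}
$$

## 3 Carlin & Chib-type samplers

The following algorithm requires $\pi$ only up to a constant. We denote its kernel by $P$.

> **Algorithm 1 (FCC sampler).** Given the state $(m,z)$:
>
> (i) set $U_m=z$ and draw $(U_j)_{j\ne m}$;
>
> (ii) draw $m'$ with probability $\theta_{m'}$;
>
> (iii) move to $(m',U_{m'})$.

The other Carlin & Chib-type samplers have kernels $PQ$, where the $\pi$-invariant kernel $Q$ refreshes the continuous component. In the original (CC) sampler, $Q$ draws from $\pi(dz\mid m)$. In the MCC sampler it is a Metropolis–Hastings step. We reserve the name MCC for the version used in both experiments of [7].

> **Algorithm 2 (MCC sampler; $n<\infty$, $q_m\equiv1$).** Given the state $(m,z)$:
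>
> (i) obtain $(m',z')$ by one step of Algorithm 1;
>
> (ii) draw $z''\sim\rho_{m'}$;
>
> (iii) move to $(m',z'')$ with probability $1\wedge \{w(m',z'')/w(m',z')\}$, and to $(m',z')$ otherwise.

For $y=(m,z)$, let $\mathbb E_y$ denote expectation given $U_m=z$, so that $Pf(y)=\mathbb E_y[G/S]$. By the definition of $w$, for nonnegative or integrable $\Phi$,
$$
\int\pi(dy)\,\mathbb E_y[\Phi(y,U)]=\mathbb E\sum_mW_m\Phi((m,U_m),U). \tag{5}
$$
It follows that
$$
\langle h,Pf\rangle=\mathbb E[G_hG_f/S], \tag{6}
$$
so $P$ is $\pi$-reversible and positive. Its *holding probability* is
$$
r(y)=P(y,\{y\})=\mathbb E_y[\theta_m],
$$
and we set $r^*=\operatorname{ess\,sup}r$. The chain moves only by changing model. Hence $\alpha=\pi(1-r)$ is the stationary frequency of model switches.

None of this has used independence. With independence,
$$
P(y,dy')=r(y)\delta_y(dy')+k(y,y')\pi(dy'),
$$
where
$$
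r(y)=\mathbb E\frac{w(y)}{w(y)+S_{-m}},\qquad
k(y,y')=\mathbb E\frac{1\{m\ne m'\}}{w(y)+w(y')+\sum_{j\ne m,m'}W_j}. \tag{7}
$$
In particular $\alpha>0$. Within a model, $r$ is a continuous increasing function of $w$. Therefore $r^*$ is given by (1), where the expectation is read as $1$ if $\bar w_m=\infty$. Jensen's inequality gives
$$
r(y)\ge\frac{w(y)}{w(y)+1-p_m}\ge\frac{w(y)}{1+w(y)},\qquad
k(y,y')\ge\frac{1\{m\ne m'\}}{(1+w(y))(1+w(y'))}. \tag{8}
$$

**Remark 1.** The measure $P(y,\cdot)$ charges no point of model $m$ other than $y$. If $\pi$ has no atoms, a measure dominated by $P(y,\cdot)$ for almost every $y$ must therefore vanish on every model. So the argument of [4, 15, 16] never applies to $P$.

Conversely, i-SIR is contained in our framework. If $\pi(m,z)=\pi_0(z)/n$, $\rho_m\equiv\rho$ and $q_m\equiv1$, then the $Z$-component of Algorithm 1 is the i-SIR chain for $\pi_0$ with $n-1$ fresh proposals, and (1) is the rate found in [4]. Taking the models to be the cells of a partition gives stratified i-SIR.

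## 4 Theoretical results

### 4.1 The convergence rate of the FCC sampler

**Theorem 2.** *For all targets, pseudo-priors and inclusion probabilities as in Section 2.2, we have $\|P\|_0\le r^*$ and $\varrho(P)\le r^*$. If $\pi$ has no atoms, then*
$$
\|P\|_0=\varrho(P)=r^*.
$$

*Proof.* For the upper bounds we may assume $r^*<1$. Then $w$ is essentially bounded, by (8).

*Upper bound in $L^2$.* Let $f\in L^2_0$ and $f_\tau=e^{\tau(P-I)}f\in L^2_0$ for $\tau\ge0$. By Lemma 3 below,
$$
\frac{d}{d\tau}\pi(wf_\tau^2)=2\langle wf_\tau,(P-I)f_\tau\rangle\le-2(1-r^*)\,\pi(wf_\tau^2).
$$
Hence $\pi(wf_\tau^2)\le e^{-2\tau(1-r^*)}\pi(wf^2)$. If also $\pi(f^2/w)<\infty$, the Cauchy–Schwarz inequality gives
$$
\int e^{-\tau(1-\lambda)}e_f(d\lambda)=\langle f,f_\tau\rangle\le\{\pi(f^2/w)\,\pi(wf^2)\}^{1/2}e^{-\tau(1-r^*)} .
$$
Letting $\tau\to\infty$ shows that $e_f$ has no mass on $(r^*,1]$. Thus $\langle f,Pf\rangle\le r^*\|f\|^2$ for every $f$ in
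$$
\mathcal D=\{f\in L_0^2:\ \pi(wf^2)+\pi(f^2/w)<\infty\}.
$$
This set is dense in $L^2_0$, whether or not $w$ is bounded. Indeed, with $A_\varepsilon=\{\varepsilon<w<1/\varepsilon\}$, any $f\in L^2_0$ is the limit of $(f-\pi(f\mid A_\varepsilon))1_{A_\varepsilon}\in\mathcal D$ as $\varepsilon\to0$. Since $P$ is positive, $\|P\|_0\le r^*$.

*Upper bound in total variation.* Fix $\varepsilon>0$ and put $b=r^*+\varepsilon$. Since $\sum_jq_j<\infty$, dominated convergence provides $\eta>0$ such that
$$
\sum_j\mathbb P(0<W_j<\eta)\le\varepsilon.
$$
Write $P=P_0+P_1$, where
$$
P_1(y,dy')=k(y,y')1\{w(y')\ge\eta\}\pi(dy')\le\eta^{-1}\pi(dy').
$$
The set $\mathsf Y_0=\{r\le r^*\}$ has full measure, and it is absorbing by (7). The kernel $P_0$ either holds or moves to a point of weight less than $\eta$. Hence $P_0(y,\mathsf Y)\le b$ on $\mathsf Y_0$.

Now use the expansion
$$
P^t=P_0^t+\sum_{l=0}^{t-1}P_0^lP_1P^{t-1-l}.
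$$
For centred $f$ with $|f|\le1$, the first part of the proof gives $|P_1P^if|\le\eta^{-1}\|P^if\|\le\eta^{-1}b^i$. Therefore $|P^tf|\le b^t+t\,b^{t-1}/\eta$ on $\mathsf Y_0$. Taking $f=1_A-\pi(A)$ gives $\varrho(P)\le b$, and $\varepsilon$ was arbitrary.

*Lower bounds.* Suppose that $\pi$ has no atoms. Then $\varrho(P)\ge r^*$ by (2). For $c<r^*$, the set $\{r>c\}$ meets some model in a set of positive measure, and this set supports a nonzero $f\in L^2_0$. As there are no moves within a model,
$$
\langle f,Pf\rangle=\pi(rf^2)\ge c\|f\|^2.
$$
Hence $\|P\|_0\ge r^*$. $\square$

Transferring a decay rate from an auxiliary norm to the norm in which the operator is self-adjoint is a classical device; see [10]. The substance of the theorem is the following inequality.

**Lemma 3.** *If $w$ is essentially bounded, then $\langle wf,Pf\rangle\le r^*\pi(wf^2)$ for all $f\in L^2_0$.*

*Proof.* Put $D=\pi(wf^2)$. By (4) and independence,
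$$
V:=\mathbb EG^2=\sum_m\operatorname{Var}(g_m)\le D .
$$
The sum $\sum_m|g_m|$ likewise has finite mean and variance, so all the terms below are integrable. By (6),
$$
\langle wf,Pf\rangle=\mathbb E\Big[G\sum_m\theta_mg_m\Big].
$$
On $\{S>0\}$ we have $\sum_m\theta_m=1$, and therefore
$$
2G\sum_m\theta_mg_m=G^2+\sum_m\theta_mg_m^2-\sum_j\theta_j(G-g_j)^2 .
$$
On $\{S=0\}$ both sides vanish. Conditioning on $U_m$ gives $\mathbb E[\theta_mg_m^2]\le r^*\mathbb Eg_m^2$. Hence
$$
2\langle wf,Pf\rangle\le V+r^*D-R,\qquad\text{where } R=\sum_j\mathbb E[\theta_j(G-g_j)^2]. \tag{9}
$$
It suffices to prove that
$$
R\ge(1-r^*)V, \tag{10}
$$
since the right-hand side of (9) is then at most $r^*(V+D)\le2r^*D$.

Writing $1/S=\int_0^\infty e^{-sS}ds$, we have
$$
R=\int_0^\infty\sum_j\mathbb E\big[W_je^{-sS}(G-g_j)^2\big]\,ds. \tag{11}
$$
Fix $s$ and $j$. Let $\tilde{\mathbb P}$ be the probability measure whose density with respect to $\mathbb P$ is proportional to $W_je^{-sS}$. This density factorises over the coordinates, so the $U_m$ remain independent under $\tilde{\mathbb P}$. Consequently
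$$
\tilde{\mathbb E}(G-g_j)^2\ge\sum_{m\ne j}\widetilde{\operatorname{Var}}(g_m).
$$
(If $\mathsf I$ is infinite, condition on all but finitely many coordinates and pass to the limit.)

For $m\ne j$, the law of $U_m$ is tilted by $e^{-sW_m}/L_m$, where $L_m=\mathbb Ee^{-sW_m}$. As in the perturbation argument of [8],
$$
\widetilde{\operatorname{Var}}(g_m)=\min_{c\in\mathbb R}\frac{\mathbb E[e^{-sW_m}(g_m-c)^2]}{L_m}\ge\frac{e^{-s\bar w_m}}{L_m}\operatorname{Var}(g_m).
$$
For each $m\ne j$, the normalising constant of $\tilde{\mathbb P}$ can be written as
$$
\mathbb E[W_je^{-sS}]=L_m\,\mathbb E[W_je^{-sS_{-m}}].
$$
The factors $L_m$ therefore cancel, and
$$
\mathbb E\big[W_je^{-sS}(G-g_j)^2\big]\ge\sum_{m\ne j}\operatorname{Var}(g_m)\,\mathbb E\big[W_je^{-s(\bar w_m+S_{-m})}\big].
$$
Insert this in (11), sum over $j\ne m$ and integrate in $s$. All terms are nonnegative, and we obtain
$$
R\ge\sum_m\operatorname{Var}(g_m)\,\mathbb E\frac{S_{-m}}{\bar w_m+S_{-m}}.
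$$
By (1), each of these expectations is at least $1-r^*$. This proves (10). $\square$

**Corollary 4.** *For every $\pi$-invariant kernel $Q$ and all $t\ge1$, we have $\|(PQ)^t\|_0\le (r^*)^t$. Moreover,*
$$
\frac{\delta}{\delta+2\bar w}\le1-r^*\le\min\Big\{\delta,\ \frac1{1+\bar w}\Big\}. \tag{12}
$$
*In particular, if $\pi$ has no atoms, the FCC sampler has a positive spectral gap if and only if $\bar w<\infty$.*

*Proof.* The first claim follows from Theorem 2 and $\|Q\|_0\le1$. The upper bound in (12) follows from (8) and $\bar w_m\ge p_m$. For the lower bound we may assume $\bar w<\infty$. Then (7) and Jensen's inequality give, almost everywhere,
$$
k(y,y')\ge\frac{1\{m\ne m'\}}{2\bar w+1-p_m}.
$$
Integrating in $y'$ yields $1-r(y)\ge(1-p_m)/(2\bar w+1-p_m)\ge\delta/(2\bar w+\delta)$. $\square$

For i-SIR, the lower bound in (12) reduces to the bound of Andrieu, Lee and Vihola [1]. The value $1-r^*=\delta$ is attained when $q_m\equiv1$ and $\rho_m=\pi(\cdot\mid m)$. For finite $n$, the best rate that any pseudo-priors can give is thus $\max_mp_m$.

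**Remark 5.** Changing the selection rule can gain at most a factor two. Suppose that Step (ii) of Algorithm 1 is replaced by a move from $m$ under any transition matrix, reversible or not, that leaves $(\theta_j)$ invariant. By invariance, the probability of leaving $m$ is at most
$$
1\wedge\frac{1-\theta_m}{\theta_m}\le2(1-\theta_m).
$$
If $\pi$ has no atoms, (2) and Theorem 2 show that the resulting kernel $T$ satisfies $1-\varrho(T)\le2(1-\varrho(P))$.

### 4.2 Dependent auxiliary variables

In this section $U$ has an arbitrary joint law with the marginals of Section 2.2. Step (i) of Algorithm 1 then draws from the conditional law given $U_m=z$. The identities (5) and (6) and the definitions of $r$ and $r^*$ remain in force, although (1) and (7) do not. Consider the following assumption.

**(A1)** *There is $\Gamma<\infty$ such that $\mathbb EG_f^2\le\Gamma\,\pi(wf^2)$ for all $f\in L^2_0$.*

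This involves only the bivariate marginals of $U$. It holds with $\Gamma=1$ if the $U_m$ are pairwise independent.

It also holds with $\Gamma=1$ if $K$ of the $n<\infty$ models are chosen uniformly without replacement and their pseudo-priors are then sampled independently. In that case $\mathbb E[g_ig_j]=c\,\mathbb Eg_i\,\mathbb Eg_j$ for $i\ne j$, with $c=n(K-1)/\{K(n-1)\}$. For centred $f$, (4) gives
$$
\mathbb EG^2=\pi(wf^2)-c\sum_m(\mathbb Eg_m)^2.
$$

**Theorem 6.** *Under (A1), $\|P\|_0\le\sqrt{\Gamma r^*}$. If $\Gamma=1$ and $\pi$ has no atoms, then $r^*\le\|P\|_0\le\sqrt{r^*}$, so the spectral gap lies between $(1-r^*)/2$ and $1-r^*$.*

*Proof.* Let $f\in L^2_0$ with $\pi(wf^2)<\infty$. By the Cauchy–Schwarz inequality,
$$
Pf(y)^2\le\mathbb E_y[1/S]\,\mathbb E_y[G^2/S]=\frac{r(y)}{w(y)}\,\mathbb E_y[G^2/S].
$$
By (5), $\int\pi(dy)\,\mathbb E_y[G^2/S]=\mathbb EG^2$. Hence
$$
\pi\big(w(Pf)^2\big)\le r^*\,\mathbb EG^2\le\Gamma r^*\,\pi(wf^2).
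$$
Since $Pf$ is centred, this inequality can be iterated. For $f\in\mathcal D$ we obtain
$$
\int\lambda^t\,e_f(d\lambda)=\langle f,P^tf\rangle\le\{\pi(f^2/w)\,\pi(wf^2)\}^{1/2}(\Gamma r^*)^{t/2}.
$$
So $e_f$ has no mass above $\sqrt{\Gamma r^*}$, and the upper bound follows from the density of $\mathcal D$.

The proof of $\|P\|_0\ge r^*$ in Theorem 2 did not use independence. Finally, $1-\sqrt{r^*}\ge(1-r^*)/2$. $\square$

**Remark 7.** The square root cannot be improved in general. Fix an integer $\ell\ge2$ and an even $n\ge2\ell$. Take $p_m=1/n$ and $\rho_m=\pi(\cdot\mid m)$, and divide the models into two halves.

Let the set $B$ of sampled models be either all of $\mathsf I$ or a uniform $\ell$-subset of a uniformly chosen half. Choose the probability of the second event, $E$, so that $\mathbb P(E\mid m\in B)=1/\ell$. Given $B$, draw the parameters independently. Then $q_m=q$ and $w$ are constant.

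For centred $f$, the means $h_m=\pi(f\mid m)$ sum to zero. Therefore
$$
\mathbb E\Big(\sum_{m\in B}h_m\Big)^2\le\ell\,\mathbb E\Big[1_E\sum_{m\in B}h_m^2\Big]=q\sum_mh_m^2 .
$$
Adding $q\sum_m\operatorname{Var}_\pi(f\mid m)$ to both sides and multiplying by $w^2$ gives (A1) with $\Gamma=1$.

The function equal to $+1$ on one half and $-1$ on the other is an eigenfunction of $P$ with eigenvalue $1/\ell$. On the other hand, $r^*=\ell^{-2}+(1-1/\ell)/n$, which tends to $\ell^{-2}$ as $n\to\infty$.

### 4.3 The price of freezing

We return to independent auxiliary variables. The weights may be unbounded, and the objective function may depend on both components. Put
$$
H(f)=\pi\big((1+w)f^2\big).
$$

**Theorem 8.** *Let $f\in L^2_0$.*

*(i) We have $H(f)/2\le v(f,P)\le4H(f)/\alpha$. In particular, $v(f,P)<\infty$ if and only if $\pi(wf^2)<\infty$.*

*(ii) Let $n<\infty$ and $q_m\equiv1$, and let $T$ be the kernel of Algorithm 2. Then $v(f,T)\ge H(f)/5$, and hence*
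$$
v(f,P)\le\frac{20}{\alpha}\,v(f,T).
$$
*If $\pi$ has no atoms, then also $1-\varrho(P)\ge\frac\delta3\,(1-\varrho(T))$.*

*Proof.* (i) By (3), $v(f,P)\ge\|f\|^2$. By (8) and Lemma 9 below, $v(f,P)\ge\pi(wf^2)$. These two inequalities give the lower bound.

For the upper bound, assume $H(f)<\infty$. Let $\mu(dy)=\pi(dy)/(1+w(y))$ and $b_m=\mu(1-1_m)$. In stationarity, a switch out of model $m$ is as probable as a switch into it. So at least half of all switches start outside model $m$. Since $1-r\le1/(1+w)$ by (8),
$$
b_m\ge\pi\big((1-r)(1-1_m)\big)\ge\alpha/2.
$$
Write $\mathcal E(u)=\langle u,(I-P)u\rangle$. If $u\in L^2(\pi)$ and $\mu(u)=0$, then (8) gives
$$
\begin{aligned}
\mathcal E(u)&\ge\frac12\iint_{m\ne m'}(u(y)-u(y'))^2\mu(dy)\mu(dy')\\
&=\sum_mb_m\,\mu(1_mu^2)+\sum_m\mu(1_mu)^2\ \ge\ \frac\alpha2\,\mu(u^2).
\end{aligned}\tag{13}
$$
By the Cauchy–Schwarz inequality,
$$
\langle f,u\rangle^2\le H(f)\,\mu(u^2)\le\frac{2H(f)}{\alpha}\,\mathcal E(u).
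$$
The outer terms are unchanged when a constant is added to $u$, so the inequality between them holds for all $u\in L^2(\pi)$.

Take $u=((1+\varepsilon)I-P)^{-1}f$. Then $\mathcal E(u)\le\langle f,u\rangle$, and so $\langle f,u\rangle\le2H(f)/\alpha$. Letting $\varepsilon\downarrow0$ gives $\int(1-\lambda)^{-1}e_f(d\lambda)\le2H(f)/\alpha$. The upper bound now follows from (3).

(ii) Write $T=PQ$. The Metropolis–Hastings kernel $Q$ is reversible. It is also positive, because the contribution of accepted moves to $\langle u,Qu\rangle$ is
$$
\sum_m\int_0^\infty\big(\mathbb E[u(m,U_m)1\{W_m>s\}]\big)^2ds\ge0,
$$
and rejections contribute a nonnegative term.

The acceptance probability of $Q$ at $y$ is $\mathbb E[1\wedge(W_m/w(y))]\le p_m/w(y)$. Together with (8), this gives
$$
T(y,\{y\})\ge\frac{(w(y)-p_m)_+}{w(y)+1-p_m}\ge\Big(1-\frac1{w(y)}\Big)_+ . \tag{14}
$$
Lemma 9 now yields both $v(f,T)\ge\pi((w-1)_+f^2)$ and $v(f,T)\ge\|f\|^2/2$. Since $1+w\le(w-1)_++2$, we get $H(f)\le5v(f,T)$. The comparison of variances follows from (i).

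If $\pi$ has no atoms, (2) and (14) give $1-\varrho(T)\le1/(1\vee\bar w)$. Theorem 2 and (12) give $1-\varrho(P)\ge\delta/\{3(1\vee\bar w)\}$, which proves the last claim. $\square$

The MCC kernel is in general not reversible, so we need the following lemma without that assumption. Its second part uses the standard inequality for a composition of two firmly nonexpansive maps [3].

**Lemma 9.** *Let $T$ be $\pi$-invariant and $f\in L^2_0$. If $T(y,\{y\})\ge h(y)$ for all $y$, with $0\le h<1$, then*
$$
v(f,T)\ge\pi\Big(\frac{h}{1-h}f^2\Big).
$$
*If $T=PQ$ with $P$ and $Q$ reversible and positive, then $v(f,T)\ge\|f\|^2/2$.*

*Proof.* For $\beta\in(0,1)$, put $u=(I-\beta T)^{-1}f$ and
$$
v_\beta=\|f\|^2+2\sum_{t\ge1}\beta^t\langle f,T^tf\rangle=2\langle f,u\rangle-\|f\|^2=\|u\|^2-\|\beta Tu\|^2 .
$$
Expanding the variances shows that
$$
v_\beta=(1-\beta)^2\sum_{t\ge1}\beta^{t-1}\operatorname{Var}\Big(\sum_{l<t}f(Y_l)\Big).
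$$
Hence $\limsup_{\beta\uparrow1}v_\beta\le v(f,T)$.

Fix $y$. Let $X=u(Y')$, where $Y'\sim T(y,\cdot)$, with probability $\beta$, and let $X=0$ otherwise. Then $\mathbb EX=u(y)-f(y)$. So $X-\mathbb EX=f(y)$ with probability at least $\beta h(y)$. Cantelli's inequality gives
$$
\frac{\beta h(y)}{1-\beta h(y)}f(y)^2\le\operatorname{Var}X=\beta T(u^2)(y)-(\beta Tu(y))^2 .
$$
The $\pi$-integral of the right-hand side is at most $v_\beta$. Letting $\beta\uparrow1$ proves the first claim by monotone convergence.

For the second claim, note that a self-adjoint operator with $0\le C\le I$ satisfies $\|x-Cx\|^2\le\|x\|^2-\|Cx\|^2$. Apply this with $(C,x)=(Q,u)$ and with $(C,x)=(\beta P,Qu)$:
$$
\|f\|^2=\|u-\beta PQu\|^2\le2\|u-Qu\|^2+2\|Qu-\beta PQu\|^2\le2v_\beta .
$$
Let $\beta\uparrow1$. $\square$

**Remark 10.** The order $1/\alpha$ in Theorem 8(ii) is optimal. Take $n=2$, $\rho_m=\pi(\cdot\mid m)$, and a nonzero centred $f$ supported in model 1. Then $Pf=p_1f$, $Tf=0$ and $\alpha=2p_1p_2$. Hence
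$$
\frac{v(f,P)}{v(f,T)}=\frac{2p_1(1+p_1)}{\alpha},
$$
which is equivalent to $4/\alpha$ as $p_1\to1$.

**Remark 11.** Inequality (13) has two further consequences. First, it shows that $P$ is ergodic. By the Kipnis–Varadhan theorem [9], a stationary ergodic reversible chain satisfies the central limit theorem for every $f\in L_0^2$ with finite asymptotic variance. Here this covers every $f$ with $H(f)<\infty$.

Second, the index chain of the original CC sampler has as its Dirichlet form the restriction of $\mathcal E$ to functions of $m$. Its spectral gap is therefore at least $\frac\alpha2\inf_m\pi(1-r\mid m)$. This bound holds for unbounded weights and involves only switching frequencies.

## 5 Illustrations

### 5.1 Two Gaussian strata

In the first example of [7], $\pi$ is the equally weighted mixture of $\mathsf N(-1,0.2)$ and $\mathsf N(1,0.2)$. The pseudo-priors are $\mathsf N(-0.5,0.15)$ and $\mathsf N(0.5,0.25)$.

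The first pseudo-prior has lighter tails than its stratum, so $\bar w_1=\infty$. The FCC sampler thus has no spectral gap, and by (2) and (14) the MCC sampler has $\varrho(T)=1$ as well. However, $2/0.2>1/0.15$, so $H(f)<\infty$ for every $f$ of polynomial growth. By Theorem 8, all such functions have finite asymptotic variance under the FCC sampler. This is consistent with the good performance reported in [7].

If both pseudo-prior variances exceed $0.2$, then $r^*<1$. Formula (1) involves only the laws of the weights. The rate is therefore unchanged when the two strata, each with its pseudo-prior, are moved arbitrarily far apart.

### 5.2 A partially observed mixture

In the second example of [7], the same strata have prior probabilities $1/4$ and $3/4$ and serve as pseudo-priors. The likelihood is proportional to
$$
\psi(z)=\exp\{-5(0.4-z^2)^2\}.
$$
The weights are proportional to $\psi(U_1)$ and $3\psi(U_2)$. We have $\sup\psi=1$, and $\psi(U_1)$ and $\psi(U_2)$ have the same law by symmetry. Theorem 2 gives
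$$
\|P\|_0=\varrho(P)=\mathbb E\frac{3}{3+\psi(X)},\qquad X\sim\mathsf N(1,0.2).
$$

### 5.3 Infinitely many models

Let $n=\infty$ and let $\pi$ have no atoms. Put
$$
\kappa_m=\operatorname*{ess\,sup}_z\frac{\pi(m,z)}{\rho_m(z)},\qquad\Lambda=\sum_m\kappa_m,\qquad c=\sum_mq_m .
$$
The expected number of pseudo-prior draws per iteration is at most $c$.

Since $\bar w_m=\kappa_m/q_m$, we have $\bar w\ge\Lambda/c$. By Theorem 2 and (12), the spectral gap is at most $c/(c+\Lambda)$.

Conversely, suppose that $\Lambda<\infty$ and $c\le\Lambda/\max_m\kappa_m$. The choice $q_m=c\kappa_m/\Lambda$ then gives a gap of at least $\delta c/(\delta c+2\Lambda)$.

Thus Algorithm 1 can have a positive spectral gap at finite expected cost if and only if $\Lambda<\infty$. In that case, taking $q_m$ proportional to $\kappa_m$ gives at least $\delta/2$ times the best gap available for the same $c$. This choice does not require the model probabilities $p_m$.

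## 6 Conclusion

For targets without atoms, the FCC sampler converges exactly as fast as its maximal holding probability permits, whatever the pseudo-priors and the number of models. The same quantity bounds the $L^2$ rate of every refreshed version of the sampler. It also determines the spectral gap within a factor two for dependent designs satisfying (A1) with $\Gamma=1$. When the chain switches models regularly, a Metropolis–Hastings step proposing from the pseudo-priors can improve asymptotic variances only by a bounded factor.

Two questions remain open. With a Metropolised selection rule, Remark 5 limits the possible gain, but we do not know whether an exact formula persists. Also, our subsampling schemes are global. When the sampled models form a neighbourhood of the current one, as in [13], the geometry of the neighbourhood graph must enter the rate, and holding probabilities alone cannot determine it.

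## References

1. Andrieu, C., Lee, A., Vihola, M.: Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. Bernoulli 24, 842–872 (2018)
2. Atchadé, Y.F., Perron, F.: On the geometric ergodicity of Metropolis–Hastings algorithms. Statistics 41, 77–84 (2007)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
4. Bertholom, F., Douc, R., Roueff, F.: Theoretical comparison of independent-based samplers. arXiv:2612.35556 (2026)
5. Carlin, B.P., Chib, S.: Bayesian model choice via Markov chain Monte Carlo methods. J. R. Stat. Soc. B 57, 473–484 (1995)
6. Deligiannidis, G., Lee, A.: Which ergodic averages have finite asymptotic variance? Ann. Appl. Probab. 28, 2309–2334 (2018)
7. Douc, R., Maire, F., Olsson, J.: On the use of Markov chain Monte Carlo methods for the sampling of mixture models: a statistical perspective. arXiv:1404.0880 (2014)
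8. Holley, R., Stroock, D.: Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys. 46, 1159–1194 (1987)
9. Kipnis, C., Varadhan, S.R.S.: Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Commun. Math. Phys. 104, 1–19 (1986)
10. Lax, P.D.: Symmetrizable linear transformations. Commun. Pure Appl. Math. 7, 633–647 (1954)
11. Liu, J.S.: Metropolized independent sampling with comparisons to rejection sampling and importance sampling. Stat. Comput. 6, 113–119 (1996)
12. Mendes, E.F., Scharth, M., Kohn, R.: Markov interacting importance samplers. arXiv:1502.07039 (2015)
13. Petralias, A., Dellaportas, P.: An MCMC model search algorithm for regression problems. J. Stat. Comput. Simul. 83, 1722–1740 (2013)
14. Qin, Q.: Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139 (2023)
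15. Wang, G.: Exact convergence rate analysis of the independent Metropolis–Hastings algorithms. arXiv:2008.02455 (2020)
16. Yang, X., Liu, J.S.: Convergence rate of multiple-try Metropolis independent sampler. Stat. Comput. 33 (2023); arXiv:2111.15084
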